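\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bveps}{\boldsymbol{\varepsilon}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\homega}{\widehat{\boldsymbol{\omega}}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\PP}{\mathbb{P}}
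\DeclareMathOperator{\pen}{pen}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\title{A short proof of asymptotic normality\\ for hybrid orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid orthogonalization (HOT), due to Li, Zheng, Zhou and Zhu, yields
confidence intervals in high-dimensional regressions with many strong signals.
Their proof of its asymptotic normality passes through two cone invertibility
bounds and two fast-rate analyses of the lasso. We prove the theorem from the
optimality conditions of the lasso, the Cauchy--Schwarz inequality, two scalar
tail bounds and Lyapunov's theorem. The argument compares the HOT residual with
the projected population residual and never estimates the lasso coefficients.
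It also gives explicit rates, allows $o(n)$ strong signals, and corrects an
exponent in the stated limit of the noise factor.
\end{abstract}

\noindent\textbf{\textit{Keywords---}} Hybrid orthogonalization, De-biasing,
Lasso duality, Slow rate, Feature screening

\section{Introduction}

Inference on one coefficient of a linear model with $n$ observations and
$p\gg n$ covariates requires control of the bias caused by all the other
coefficients. De-biasing methods \cite{JM14,vdG14,ZZ14} achieve this with a
score vector that is nearly orthogonal to the other covariates. Their standard
theory allows $o(\sqrt n/\log p)$ signals.

One can do better by treating strong and weak signals differently. Yi and Zhang
\cite{YZ22} balance the two kinds of bias in a quadratic program. Li, Zheng, Zhou
and Zhu \cite{LZZZ} make the score exactly orthogonal to a pre-screened set of
covariates and nearly orthogonal to the rest, and call this hybrid
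orthogonalization (HOT). Their main result, \cite[Theorem~4]{LZZZ}, shows that
under a Gaussian design the HOT estimator has negligible bias and an
asymptotically normal noise term, and it identifies the asymptotic variance.
The number of strong signals may be $s_1=o(\max\{n/\log p,\,n/s_0\})$, where
$s_0$ is the row sparsity of the precision matrix.

The two terms in this maximum come from two separate arguments. The first bounds
the sign-restricted cone invertibility factor \cite{YeZ10} of a projected design
with dependent rows. The second recasts HOT as a partially penalized regression.
Each uses the restricted eigenvalue theorem of \cite{RWY10} and ends with fast
rates for a vector of lasso coefficients. Yet the estimator depends on those
coefficients only through the lasso residual. Is it necessary to estimate them?

We show that it is not. The ideas we use are known in other settings. The
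closest precedent is the work of van de Geer \cite[Section~4]{vdG19}, who studies
the variance of the de-biased lasso under an $L_1$ condition on the nodewise
coefficients. Behind such conditions is the ``slow rate'' of the lasso, which
needs no restricted eigenvalues \cite{GR04}, \cite[Chapter~6]{BvdG11}. Our
Theorem~\ref{thm:fixed} is a slow-rate bound written directly for the noise
factor. It rests on the inequality with which Tibshirani and Taylor
\cite[Lemma~3]{TT12} identify a lasso residual as a projection onto a polyhedron.
Javanmard and Montanari \cite{JM14} already use a population quantity as a
feasible point of a de-biasing program. Armstrong, Koles\'ar and Kwon
\cite{AKK} compute the worst-case bias of linear estimators built, like HOT, from
partially penalized residuals. What we add is the observation that these ideas
survive the exact orthogonalization step at no cost, and that they give the whole
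theorem.

\subsection{Contributions and organization}

\begin{enumerate}
\item We bound the bias and the noise factor of HOT by a deterministic argument
that uses no invertibility property of the design (Theorem~\ref{thm:fixed}).

\item We deduce the main theorem of \cite{LZZZ} from it with one elementary
Gaussian lemma (Theorem~\ref{thm:main}). This replaces Propositions~1--2,
Theorems~2--3 and Lemmas~1--4 of that paper, and the random matrix results they
invoke. No result of \cite{LZZZ} is used.

\item The same proof needs only $s_1=o(n)$ and gives explicit rates. It also
shows that the limit $\phi_{jj}^{-1/2}$ printed in \cite{LZZZ} should read
$\phi_{jj}^{1/2}$.
\end{enumerate}

Section~\ref{sec:method} recalls the estimator and explains the idea of the
proof. Section~\ref{sec:theory} states the results, and Section~\ref{sec:dis}
discusses their scope. Complete proofs are in the E-companion at the end.

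\subsection{Notation}

We write $\|\cdot\|_q$ for the $L_q$-norm. For an index set $T$, the matrix
$\bX_T$ consists of the columns of $\bX$ in $T$, and $\bbeta_T$ is the
corresponding subvector of $\bbeta$. Deleting column $j$ gives $\bX_{-j}$.
Empty sums are zero. Limits are taken as $n\to\infty$, with $p\ge2$ and
$p\to\infty$ as in the proofs of \cite{LZZZ}. The easy case of bounded $p$ is
covered in Section~\ref{sec:bounded}.

\section{Inference via hybrid orthogonalization}\label{sec:method}

\subsection{Setup}

The data follow the model
\[
\by=\bX\bbeta+\bveps,\qquad \bX=(\bx_1,\dots,\bx_p)\in\mathbb R^{n\times p},
\]
with $\bveps$ independent of $\bX$. Fix a target index $j$ and a pre-screened set
$\hS\subset\{1,\dots,p\}$, which may or may not contain $j$. Split the other
indices into
\[
A=\hS\setminus\{j\},\qquad B=\hS^c\setminus\{j\}.
\]
The construction of \cite{LZZZ} has two steps.

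\emph{Step 1. Exact orthogonalization.} Let $\bQ$ be the orthogonal projection
onto the orthogonal complement of the column space of $\bX_A$. Put
$\bpsi_k=\bQ\bx_k$ and $\bPsi=\bQ\bX_B$.

\emph{Step 2. Relaxed orthogonalization.} Given $\lambda_j>0$, define
\[
\pen(\bb)=\sqrt n\,\lambda_j\sum_{k\in B}\|\bpsi_k\|_2\,|b_k|,
\qquad \bb\in\mathbb R^B,
\]
and take
\begin{equation}\label{eq:lasso}
\homega\in\mathop{\arg\min}_{\bb\in\mathbb R^B}
\Big\{\tfrac12\|\bpsi_j-\bPsi\bb\|_2^2+\pen(\bb)\Big\},
\qquad \bz=\bpsi_j-\bPsi\homega .
\end{equation}
This is problem (8) of \cite{LZZZ} with the objective multiplied by $n$, and
$\bz$ is their $\bz_j$. The HOT estimator and its noise factor are
\[
\widehat\beta_j=\frac{\bz^\top\by}{\bz^\top\bx_j},\qquad
\tau_j=\frac{\|\bz\|_2}{|\bz^\top\bx_j|}.
\]

\subsection{A dual view of the hybrid orthogonalization}

Consider the polyhedron of vectors that are nearly orthogonal to the columns of
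$\bPsi$,
\[
K=\big\{\bu\in\mathbb R^n:\ |\bpsi_k^\top\bu|\le\sqrt n\,\lambda_j\|\bpsi_k\|_2
\ \text{ for all }k\in B\big\}.
\]
Multiplying the $k$th constraint by $|b_k|$ and summing gives
\begin{equation}\label{eq:dual}
|\bu^\top\bPsi\bb|\le\pen(\bb)\qquad\text{for all }\bu\in K,\ \bb\in\mathbb R^B.
\end{equation}
The lasso produces one decomposition $\bpsi_j=\bPsi\homega+\bz$ with residual in
$K$. The population regression of $\bx_j$ on $\bX_{-j}$, multiplied by $\bQ$,
produces a second one, $\bpsi_j=\bPsi\bomega+\br$, and $\br$ also lies in $K$
with high probability. Applying \eqref{eq:dual} to both residuals will show that
$1/\tau_j$ is close to $\|\br\|_2$, whose distribution is known exactly.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Theoretical results for fixed design}

\begin{theorem}\label{thm:fixed}
Fix any $\bX$, $\hS$, $j$ and $\lambda_j>0$.
\begin{enumerate}
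\item[(a)] If $\bz\ne\bzero$, then $\bz^\top\bx_j>0$ and
\begin{equation}\label{eq:decomp}
\widehat\beta_j-\beta_j=W_j+\Delta_j,\qquad
W_j=\frac{\bz^\top\bveps}{\bz^\top\bx_j},\qquad
\Delta_j=\frac{\bz^\top\bPsi\bbeta_B}{\bz^\top\bx_j}.
\end{equation}
\item[(b)] Suppose that $\bpsi_j=\bPsi\bomega+\br$, where $\br\in K$ is nonzero
and $\pen(\bomega)\le\|\br\|_2^2/8$. Then $\bz\neq\bzero$ and
\[
\Big|\frac1{\tau_j}-\|\br\|_2\Big|\le\frac{2\pen(\bomega)}{\|\br\|_2},
\qquad
|\Delta_j|\le\frac{4\pen(\bbeta_B)}{\|\br\|_2^2}.
\]
\end{enumerate}
\end{theorem}

The columns of $\bPsi$ may be arbitrarily collinear here, and $\homega$ need not
be close to $\bomega$.

\subsection{Theoretical results for random design}

Let $S_1$ be the set of strong signals and $s_1=|S_1|$. In \cite{LZZZ} it is
defined by a threshold on $|\beta_k|$. Here it may be any nonrandom set that
satisfies Condition~\ref{c:signal} below.

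\begin{condition}\label{c:design}
The rows of $\bX$ are independent $N(\bzero,\bSigma)$ vectors. For a constant
$L\ge1$, the spectrum of $\bPhi=\bSigma^{-1}=(\phi_{ik})$ lies in $[1/L,L]$.
\end{condition}

\begin{condition}\label{c:prec}
Each row of $\bPhi$ has at most $s_0$ nonzero off-diagonal entries, where
$s_0\ge1$ and $s_0\log p=o(n)$.
\end{condition}

\begin{condition}\label{c:signal}
$s_1=o(n)$ and $\|\bbeta_{S_1^c}\|_1=o(1/\sqrt{\log p})$.
\end{condition}

Conditions~\ref{c:design} and~\ref{c:prec} are those of \cite{LZZZ}. The
convention $s_0\ge1$ is implicit there, since that paper divides by $s_0$ and
infers $\log p=o(n)$ from Condition~\ref{c:prec}. Condition~\ref{c:signal} is
implied by its counterpart, which asks for $s_1=o(\max\{n/\log p,\,n/s_0\})$. The
requirement on the screening step is the same as in \cite[Definition~1]{LZZZ}.

\begin{definition}[Acceptable set]\label{d:acc}
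A random set $\hS$ is acceptable if it is independent of $(\bX,\by)$ and
\[
\PP\big(S_1\subset\hS,\ |\hS|\le C_0s_1\big)\ge1-\theta_{n,p}
\]
for a constant $C_0$ and a sequence $\theta_{n,p}\to0$.
\end{definition}

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{c:design}--\ref{c:signal} and let $\hS$ be acceptable.
Take any constants $\epsilon>0$ and $\delta>1$, and set
$\lambda_j=(1+\epsilon)\sqrt{2\delta\log(p)/(n\phi_{jj})}$.
\begin{enumerate}
\item[(a)] There is a constant $C=C(L,\epsilon,\delta,C_0)$ such that, for all
large $n$ and each $j$, with probability at least
\[
1-2p^{1-\delta(1+\epsilon)^2}-2p^{1-2\delta}-\theta_{n,p}
=1-o(p^{1-\delta})-\theta_{n,p},
\]
the decomposition \eqref{eq:decomp} holds and
\begin{align}
\sqrt n\,|\Delta_j|&\le C\sqrt{\log p}\;\|\bbeta_{S_1^c}\|_1=o(1),
\label{eq:bias}\\
\big|\sqrt n\,\tau_j-\phi_{jj}^{1/2}\big|
&\le C\Big(\sqrt{\frac{s_0\log p}{n}}+\frac{s_1}{n}\Big)=o(1).\label{eq:tau}
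\end{align}
In particular, $\Delta_j=o_{\PP}(n^{-1/2})$.

\item[(b)] Let $\varepsilon_1,\dots,\varepsilon_n$ be i.i.d.\ with mean $0$ and
variance $\sigma^2$. Consider any sequence of realizations of $(\bX,\hS)$ along
which $\bz=(z_1,\dots,z_n)^\top$ is nonzero and, for some $\varsigma>0$,
\begin{equation}\label{eq:lyap}
\frac{1}{(\sigma\|\bz\|_2)^{2+\varsigma}}
\sum_{i=1}^n|z_i|^{2+\varsigma}\,\mathbb E|\varepsilon_i|^{2+\varsigma}\to0 .
\end{equation}
Then $\PP(W_j\le\tau_j\sigma x\mid\bX,\hS)\to\PP\{N(0,1)\le x\}$ for every
$x\in\mathbb R$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} contains every assertion of \cite[Theorem~4]{LZZZ}, with
one correction. The limit of $\sqrt n\,\tau_j$ is printed there as
$\phi_{jj}^{-1/2}$. This is a slip: their proof identifies the limit with that of
$\sqrt n/\|\be\|_2$ for $\be\sim N(\bzero,\phi_{jj}^{-1}\bI_n)$, which is
$\phi_{jj}^{1/2}$. Scaling confirms this, since replacing $\bX$ by $2\bX$ divides
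$\phi_{jj}$ by four and $\tau_j$ by two.

\section{Discussions}\label{sec:dis}

The exact orthogonalization causes no difficulty in our proof because $\bQ$ and
$\bPsi$ are functions of $\bX_{-j}$. After conditioning on $\bX_{-j}$, the
dependence among the rows of $\bPsi$ is irrelevant, and the weights
$\|\bpsi_k\|_2$ turn each constraint of $K$ into a bound on a standard normal
variable.

The size of $\hS$ enters only through the $n-|A|$ degrees of freedom of
$\|\br\|_2^2$. If $\hS$ is nonrandom and $|\hS|/n\to\gamma\in(0,1)$, then
Lemma~\ref{lem:gauss} gives $\phi_{jj}\|\br\|_2^2/n\to1-\gamma$, and the same
proof gives $n\tau_j^2/\phi_{jj}\to1/(1-\gamma)$, both in probability. So the
limit in \eqref{eq:tau} fails when $s_1$ is proportional to $n$. As in
\cite{LZZZ}, the availability of an acceptable set is a hypothesis. We do not
claim that screening can deliver one whenever $s_1=o(n)$.

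Our argument does not recover the coefficient error bounds in
\cite[Theorems~2--3]{LZZZ}, which are of separate interest. All numbering and
comparisons in this paper, including the correction above, refer to the arXiv
version \cite{LZZZ}. The supplement of the journal version \cite{LZZZj} adds an
extension to sub-Gaussian designs. We do not treat that extension, because
Lemma~\ref{lem:gauss} uses the independence of the population residual from
$\bX_{-j}$.

\newpage
\appendix
\numberwithin{equation}{section}

\begin{center}
{\large\bf E-companion to ``A short proof of asymptotic normality\\ for hybrid
orthogonalization''}
\end{center}

\noindent Section~\ref{sec:proofs} states the one lemma we need and proves both
theorems. Section~\ref{sec:details} proves the lemma and treats bounded $p$.

\section{Proofs of main results}\label{sec:proofs}

\subsection{Lemma}

\begin{lemma}\label{lem:gauss}
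Assume Condition~\ref{c:design} and take $\lambda_j$ as in
Theorem~\ref{thm:main}. Let $\hS$ be nonrandom with $m=n-|A|>16\delta\log p$, and
put
\[
t=4\sqrt{\delta\log(p)/m},\qquad
\bomega=(-\phi_{kj}/\phi_{jj})_{k\in B},\qquad
\br=\bpsi_j-\bPsi\bomega .
\]
Then, with probability at least $1-2p^{1-\delta(1+\epsilon)^2}-2p^{1-2\delta}$,
\begin{equation}\label{eq:event}
\br\in K,\qquad
\big|\phi_{jj}\|\br\|_2^2/m-1\big|\le t,\qquad
\|\bpsi_k\|_2^2\le2Ln\ \text{ for all }k\in B .
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\emph{Part 1: The decomposition.} The optimality conditions of \eqref{eq:lasso}
say that, for each $k\in B$, the number $\bpsi_k^\top\bz$ is
$\sqrt n\lambda_j\|\bpsi_k\|_2$ times a subgradient of $|\cdot|$ at
$\widehat\omega_k$. Hence $\bz\in K$ and $\bz^\top\bPsi\homega=\pen(\homega)$.
Since $\bQ\bz=\bz$, we have $\bz^\top\bx_k=\bz^\top\bpsi_k$ for every $k$, and
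this vanishes for $k\in A$. Therefore
\begin{equation}\label{eq:denom}
\bz^\top\bx_j=\bz^\top\bpsi_j=\|\bz\|_2^2+\pen(\homega)\ge\|\bz\|_2^2
\end{equation}
and $\bz^\top\by=\beta_j\bz^\top\bx_j+\bz^\top\bPsi\bbeta_B+\bz^\top\bveps$.
This proves (a).

\medskip
\noindent\emph{Part 2: Comparison of the two residuals.} Write $h=\pen(\bomega)$.
Apply \eqref{eq:dual} with $\bu=\bz$, and the Cauchy--Schwarz inequality:
\[
\bz^\top\bx_j=\bz^\top\br+\bz^\top\bPsi\bomega\le\|\bz\|_2\|\br\|_2+h .
\]
For a lower bound, start from \eqref{eq:denom} and apply \eqref{eq:dual} twice
with $\bu=\br$, noting that $\bPsi\homega=\br-\bz+\bPsi\bomega$:
\[
\bz^\top\bx_j\ge\|\bz\|_2^2+\br^\top\bPsi\homega
\ge\|\bz\|_2^2+\|\br\|_2^2-\|\bz\|_2\|\br\|_2-h .
\]
Together these bounds read
\begin{equation}\label{eq:sandwich}
(\|\bz\|_2-\|\br\|_2)^2-h\ \le\ \bz^\top\bx_j-\|\bz\|_2\|\br\|_2\ \le\ h .
\end{equation}
Comparing the two ends gives $(\|\bz\|_2-\|\br\|_2)^2\le2h\le\|\br\|_2^2/4$, so
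$\|\bz\|_2\ge\|\br\|_2/2>0$. The middle term of \eqref{eq:sandwich} lies in
$[-h,h]$, and dividing it by $\|\bz\|_2$ gives the bound on $1/\tau_j$. Finally,
\eqref{eq:dual} and \eqref{eq:denom} give
$|\Delta_j|\le\pen(\bbeta_B)/\|\bz\|_2^2\le4\pen(\bbeta_B)/\|\br\|_2^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part 1: The bias and the noise factor.} Condition on a value of $\hS$ with
$S_1\subset\hS$ and $|\hS|\le C_0s_1$. The other values have total probability at
most $\theta_{n,p}$, and the conditioning does not change the law of $\bX$. Below,
$C$ denotes constants that depend only on $(L,\epsilon,\delta,C_0)$, and the
meaning of ``large $n$'' does not depend on $j$ or on the value of $\hS$.
Condition~\ref{c:design} gives $1/L\le\phi_{jj}\le L$.

Since $n-m\le C_0s_1=o(n)$ and $\log p=o(n)$, Lemma~\ref{lem:gauss} applies for
large $n$. We work on the event \eqref{eq:event}, where
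\begin{equation}\label{eq:rnorm}
\big|\phi_{jj}\|\br\|_2^2/n-1\big|\le t+\frac{n-m}{n}
\le C\Big(\sqrt{\frac{\log p}{n}}+\frac{s_1}{n}\Big)=o(1).
\end{equation}
In particular $\|\br\|_2^2\ge n/(2L)$ for large $n$. The last bound in
\eqref{eq:event} gives $\pen(\bb)\le C\sqrt{n\log p}\,\|\bb\|_1$ for every $\bb$.
The vector $\bomega$ has at most $s_0$ nonzero entries, and the columns of
$\bPhi$ have length at most $L$, so
$\|\bomega\|_1\le\sqrt{s_0}\,\|\bomega\|_2\le L^2\sqrt{s_0}$. As
$B\subset S_1^c$, we obtain
\[
\pen(\bomega)\le C\sqrt{ns_0\log p}=o(n),\qquad
\pen(\bbeta_B)\le C\sqrt{n\log p}\;\|\bbeta_{S_1^c}\|_1 .
\]
Thus Theorem~\ref{thm:fixed}(b) applies for large $n$. It gives $\bz\ne\bzero$,
hence \eqref{eq:decomp}, as well as \eqref{eq:bias} and
\[
\Big|\frac1{\sqrt n\,\tau_j}-\frac{\|\br\|_2}{\sqrt n}\Big|
\le C\sqrt{\frac{s_0\log p}{n}} .
\]
By \eqref{eq:rnorm}, $1/(\sqrt n\,\tau_j)$ is therefore within
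$C(\sqrt{s_0\log(p)/n}+s_1/n)=o(1)$ of $\phi_{jj}^{-1/2}$. Since
$\phi_{jj}^{-1/2}\ge L^{-1/2}$, taking reciprocals gives \eqref{eq:tau}.

\medskip
\noindent\emph{Part 2: Normality.} The set $\hS$ is independent of $(\bX,\bveps)$,
and $\bveps$ is independent of $\bX$. So conditioning on $(\bX,\hS)$ fixes $\bz$
and leaves the law of $\bveps$ unchanged. By Theorem~\ref{thm:fixed}(a),
\[
\frac{W_j}{\sigma\tau_j}=\sum_{i=1}^n\xi_{ni},\qquad
\xi_{ni}=\frac{z_i\varepsilon_i}{\sigma\|\bz\|_2}.
\]
The $\xi_{ni}$ are independent and centered, and their variances sum to one.
Lyapunov's theorem \cite[Theorem~27.3]{Bil95} states that such sums converge in
law to $N(0,1)$ if $\sum_i\mathbb E|\xi_{ni}|^{2+\varsigma}\to0$, which is
\eqref{eq:lyap}. \qed

\section{Additional technical details}\label{sec:details}

\subsection{Proof of Lemma~\ref{lem:gauss}}

We use the standard tail bounds \cite[Examples~2.1 and~2.11]{Wai19}
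\begin{equation}\label{eq:tails}
\PP\{|N(0,1)|>x\}\le2e^{-x^2/2},\qquad
\PP\{|\chi^2_\nu/\nu-1|>t\}\le2e^{-\nu t^2/8},
\end{equation}
valid for $x>0$, integers $\nu\ge1$ and $0<t<1$.

Let $\bphi_j$ be the $j$th column of $\bPhi$ and put $\be=\bX\bphi_j/\phi_{jj}$.
Because $\bSigma\bphi_j$ is the $j$th unit vector, $\be$ has law
$N(\bzero,\phi_{jj}^{-1}\bI_n)$ and is uncorrelated with $\bX_{-j}$. The two are
jointly Gaussian, hence independent. Since $\bQ\bX_A=\bzero$, we have
$\br=\bQ\be$.

Condition on $\bX_{-j}$. This fixes $\bPsi$ and $\bQ$, and $\bQ$ has rank $m$
almost surely. Hence
\[
\bpsi_k^\top\br=\bpsi_k^\top\be\sim N\big(0,\|\bpsi_k\|_2^2/\phi_{jj}\big)
\quad(k\in B),\qquad \phi_{jj}\|\br\|_2^2\sim\chi^2_m .
\]
The $k$th constraint of $K$ allows $\bpsi_k^\top\br$ to be
$(1+\epsilon)\sqrt{2\delta\log p}$ standard deviations from zero. By
\eqref{eq:tails}, it fails with probability at most
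$2p^{-\delta(1+\epsilon)^2}$. The bound on $\|\br\|_2$ in \eqref{eq:event} fails
with probability at most $2e^{-mt^2/8}=2p^{-2\delta}$. Neither estimate depends
on $\bX_{-j}$, so both hold unconditionally.

Lastly, $\|\bpsi_k\|_2^2\le\|\bx_k\|_2^2$, and unconditionally
$\|\bx_k\|_2^2\sim\Sigma_{kk}\chi^2_n$ with $\Sigma_{kk}\le L$. As $t<1$, this
exceeds $2Ln$ with probability at most $2e^{-nt^2/8}\le2p^{-2\delta}$. A union
bound with $|B|+1\le p$ finishes the proof. \qed

\subsection{Bounded dimension}\label{sec:bounded}

If $p$ stays bounded, then $o(p^{1-\delta})$ means $o(1)$. The claims to be
checked are then that $\sqrt n\,\Delta_j$ and $\sqrt n\,\tau_j-\phi_{jj}^{1/2}$
tend to zero in probability; the proof of normality is unchanged. Let $\br$ be
the least squares residual of $\bx_j$ on $\bX_{-j}$, and let $\bomega$ collect
the least squares coefficients indexed by $B$. Then $\bpsi_j=\bPsi\bomega+\br$
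and $\bPsi^\top\br=\bzero$, so $\br\in K$. The law of large numbers for
$\bX^\top\bX/n$ gives
\[
\|\br\|_2^2/n=\phi_{jj}^{-1}+o_{\PP}(1),\qquad
\|\bomega\|_1=O_{\PP}(1),\qquad
\pen(\bb)\le O_{\PP}(\sqrt n)\,\|\bb\|_1 .
\]
With probability at least $1-\theta_{n,p}$ we also have
$\|\bbeta_B\|_1\le\|\bbeta_{S_1^c}\|_1=o(1)$. Both claims now follow from
Theorem~\ref{thm:fixed}(b).

\end{document}
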